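# Survivor Counts Alone Identify Selection and Latent Confounding in Gene Regulatory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cells must meet survival criteria both before and after a gene is perturbed. Methods for gene regulatory network inference under such selection analyse the expression of the survivors. We ask what their *number* determines. Under additive perturbations, the surviving fraction is a weighted covariogram of the viable region. For a flat weight, recovering the region is Matheron's problem, which has a negative answer from dimension four on. We show that the population density removes the ambiguity. In every dimension, the counts determine both a polyhedral region with a corner, convex or not, and an unknown real-analytic noise density, up to a common translation. Among convex polyhedra, arbitrarily small doses suffice. For Gaussian noise with covariance known up to scale, the counts determine every convex body. In linear networks with single-gene and pairwise thresholds, the regulatory coefficients, the selection pairs and the confounded noise law are therefore identified without measuring any expression. Barring cancellations, perturbing three genes at a time already finds all selection pairs.

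## 1 Introduction

Gene regulatory network inference (GRNI) has to separate regulation from two other sources of dependence: latent confounding and selection. Luo et al. [1] argue that selection in cells takes the form of viability criteria that stay in force throughout an experiment. Their algorithm GISL detects it through conditional independence (CI) tests on perturbed expression profiles. Later methods also work from such profiles [2–4].

The same experiment has a second and much cheaper output. A perturbation pushes some cells out of the viable region, so the sample shrinks, and pooled growth screens record such losses without profiling any cell [5]. In [1] this signal, the Z-score, serves as a check on the output of GISL. The authors point out that a high score does not locate the selection, since perturbing an upstream regulator also kills cells. This suggests a question: **how much of the system is determined by the survivor counts alone, as the dose varies?**

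There is reason to expect little. If the population is uniform on the viable region, the counts give the volume of the region's intersection with its translates. This function is the covariogram, and it cannot tell a set from its point reflection. Even up to translation and reflection, it determines convex bodies only in dimensions at most three [6–8]. In a cell population, moreover, the density is a second unknown.

Nevertheless, the counts determine as much as they possibly could. We prove three results.

**1.** For polyhedral criteria and any positive real-analytic noise density, the counts determine the viable region in dose coordinates and the entire noise law, including the part carried by cells that were never viable (Theorem 3.4).

**2.** The Gaussian covariogram determines every convex body in every dimension, with no smoothness assumption and no reflection ambiguity (Theorem 3.6).

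**3.** For linear networks with single-gene and pairwise thresholds, the counts determine the network (Corollary 3.8). An explicit algorithm, GISC (**G**ene network **I**nference from **S**urvivor **C**ounts), finds the ancestor relation and the selection pairs from three-gene perturbations (Theorem 3.3). It separates pure selection from selection combined with regulation, two cases that share a CI pattern in [1].

## 2 Preliminaries

### 2.1 Causal formulation of a count screen

The genes $X_1,\dots,X_N$ follow an acyclic structural model
$$X_i=f_i(X_{\mathrm{pa}(i)})+E_i .$$
The noise vector $E$ has density $p$, and latent confounders appear as dependence among its coordinates. For instance, let $E=\varepsilon+h(\mathcal L)$, where $\varepsilon$ is nondegenerate Gaussian and independent of the latent variables $\mathcal L$. Then $p$ is positive and real-analytic, whatever $h$ and the law of $\mathcal L$ are.

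A cell is viable when $X$ lies in a set $\Omega$. Equivalently, $E$ lies in the *viable region*
$$K=\{x-f(x):x\in\Omega\}.$$

A perturbation with *dose* $t\in\mathbb R^N$ adds $t_i$ to the $i$-th equation. It is a *$k$-gene perturbation* if at most $k$ entries of $t$ are nonzero. It is applied to viable cells. Each cell keeps its value of $E$ and then faces the same criteria again. This two-pass protocol is the one used in Example 1 of [1].

### 2.2 Understanding survivor counts: a weighted covariogram

Write $p(K)=\int_Kp$. The screen observes only the surviving fraction
$$\sigma_{K,p}(t)=\Pr(E+t\in K\mid E\in K)=\frac1{p(K)}\int \mathbf 1_K(x)\,\mathbf 1_K(x+t)\,p(x)\,dx. \tag{1}$$
Up to normalization and the sign of $t$, this is the weighted covariogram of [9].

**Definition 2.1 (Equivalence).** The pairs $(K,p)$ and $(K',p')$ are *equivalent* if $K'=K+a$ and $p'=p(\cdot-a)$ for some $a\in\mathbb R^N$.

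Equivalence only moves constants between $f_i$ and $E_i$, and it leaves $\sigma$ unchanged. The equivalence class of $(K,p)$ is thus the most that counts can reveal.

**Definition 2.2 (Polyhedral region, corner).** A *polyhedral region* is a nonempty finite union of closed, full-dimensional convex polyhedra. A *corner* is a point at which some linear function has a strict local minimum over the region.

Continuous piecewise-affine mechanisms, together with AND/OR combinations of linear thresholds, give polyhedral regions up to null sets. Every bounded polyhedral region has a corner.

**Example 1.** Let $\Delta$ be a triangle. The regions $\Delta\times\Delta$ and $\Delta\times(-\Delta)$ in $\mathbb R^4$ are neither translates nor point reflections of each other. With uniform populations, they give the same counts at every dose [8].

Further concepts are collected in Appendix A, and related work is discussed in Appendix B.

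## 3 Methodology

We first show how structure appears in the counts (§3.1) and turn this into an algorithm (§3.2). We then state the identifiability results (§3.3).

### 3.1 Differentiating regulation, selection and confounding by creases

**One-sided response.** A small dose that moves cells toward a threshold removes some of them. The opposite dose restores none, because the cells beyond the threshold were already lost. Each threshold therefore leaves a crease in $\sigma$ through $t=0$. Regulation determines the direction of the crease, while confounding affects only its strength.

To make this precise for linear mechanisms, write $X=AX+E$. Let $r_i$ be the $i$-th row of $(I-A)^{-1}$, so that $X_i=r_i\cdot E$. Let $\mathrm{An}(i)$ be the set of ancestors of $i$, including $i$.

**Assumption 3.1 (Windows and pairs).** The mechanisms are linear, and $p$ is continuous and positive. The set $\Omega$ has nonempty interior and is defined by the following inequalities, none of them redundant:

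- a lower and an upper bound on each gene;
- one inequality $\alpha X_i+\beta X_j\le c$, with $\alpha\beta\ne0$, for each *selection pair* $\{i,j\}$.

**Assumption 3.2 (No cancellation).** Each $r_i$ has support $\mathrm{An}(i)$. For each selection pair, $\alpha r_i+\beta r_j$ has support $\mathrm{An}(i)\cup\mathrm{An}(j)$.

Assumption 3.2 plays the role of faithfulness and holds for almost all coefficients. Under Assumption 3.1, the two-sided slope of the counts is
$$H(\theta):=\lim_{\epsilon\downarrow0}\frac{2-\sigma(\epsilon\theta)-\sigma(-\epsilon\theta)}{\epsilon}=\sum_{z\in\mathcal Z}|z\cdot\theta| . \tag{2}$$
Here $\mathcal Z$ contains one positive multiple of $r_i$ for each gene, and one positive multiple of $\alpha r_i+\beta r_j$ for each selection pair (Appendix C.1).

**Example 2.** Let $X_1=E_1$ and $X_2=bX_1+E_2$, with a window on each gene and possibly a threshold on $X_1+X_2$. Regulation means $b\ne0$, and we exclude the cancellation $b=-1$. With or without confounding, the creases are as follows.

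| Structure | Normals of the creases |
|---|---|
| Neither | $(1,0),\ (0,1)$ |
| Regulation | $(1,0),\ (b,1)$ |
| Selection | $(1,0),\ (0,1),\ (1,1)$ |
| Regulation and selection | $(1,0),\ (b,1),\ (1+b,1)$ |

### 3.2 Algorithm GISC: Reading structure from three-gene counts

With more genes, different criteria can produce the same crease in a low-dimensional slice of dose space. GISC separates them by working backward through a causal order.

> **Algorithm 1: GISC**
>
> **Input:** $H(\theta)$ for all $\theta$ with at most three nonzero entries.
>
> **Step 1. Find the ancestors.** For $j\ne i$, declare $j\in\mathrm{An}(i)$ exactly when the restriction of $H$ to the $(i,j)$-plane has no crease along $\theta_i=0$. Renumber the genes so that ancestors come first.
>
> **Step 2. Separate the criteria.** For $i=N,\dots,1$:
> 1. Regard each remaining $z\in\mathcal Z$ with $z_i\ne0$ as a point $z/z_i$ of weight $|z_i|$. Call this unknown weighted set $P_i$.
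> 2. Read the two-coordinate marginals of $P_i$ from the creases of $H$.
> 3. Find a value of some coordinate that is taken by exactly one point. Reconstruct that point and remove it from the marginals. Repeat until no point is left.
> 4. Subtract the recovered terms from $H$.
>
> **Step 3. Find the selection pairs.** For $j<i$, report $\{j,i\}$ exactly when $j$ is the last nonzero coordinate of the difference of two points of $P_i$.
>
> **Step 4. Find the total effects.** Report the points of $P_i$ with support $\mathrm{An}(i)$ as the candidates for $r_i$.

### 3.3 Identifiability results

All statements concern exact surviving fractions. The proofs are in Appendix C.

**Theorem 3.3 (Identifiability by GISC).** *Under Assumptions 3.1 and 3.2, GISC returns the true ancestor relation and exactly the true selection pairs. Its candidates for $r_i$ are the true row and one further vector for each selection partner of $i$ that is an ancestor of $i$.*

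The next two theorems use neither assumption.

**Theorem 3.4 (Polyhedral criteria, unknown noise).** *Let $p,p'$ be positive real-analytic probability densities on $\mathbb R^N$. Let $K,K'$ be polyhedral regions, and suppose that $K$ has a corner. Then $(K,p)$ and $(K',p')$ are equivalent if either of the following holds:*

*(a) $\sigma_{K,p}=\sigma_{K',p'}$ on $\mathbb R^N$;*

*(b) $K$ and $K'$ are convex, and $\sigma_{K,p}=\sigma_{K',p'}$ on some neighbourhood of $0$.*

**Remark 3.5.** A suitable differential operator collapses $\mathbf 1_K$ onto finitely many vertices. Applied to $\sigma$, it leaves one differentiated copy of $p$ for each vertex $v$, present exactly when $v-t\in K$. Analyticity turns each local combination of these copies into a global identity. Comparing the identities at different doses then separates $p$ from $K$.

**Theorem 3.6 (Convex criteria, Gaussian noise).** *Let $K,K'$ be convex bodies in $\mathbb R^N$. Let $p,p'$ be Gaussian densities with arbitrary means and proportional covariance matrices. If $\sigma_{K,p}=\sigma_{K',p'}$ on $\mathbb R^N$, then the two pairs are equivalent. In particular, for a fixed nondegenerate Gaussian measure $\gamma$, the function $t\mapsto\gamma(K\cap(K+t))$ determines $K$ exactly.*

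**Remark 3.7.** A flat population responds equally to $t$ and $-t$, but a Gaussian one in general does not. At nearly lethal doses, the survivors lie near the ends of longest chords of $K$. The ratio $\sigma(t)/\sigma(-t)$ then gives one coordinate of the midpoint of such a chord. A maximum principle shows that this one coordinate is enough.

Passing from $(K,p)$ to the network needs more information, because an edgeless network with $\Omega=K$ has the same counts. The form of the criteria can supply it, and so can unperturbed expression data.

**Corollary 3.8 (Identifiability of the network).** *Consider models with positive real-analytic noise densities.*

*(a) Among models satisfying Assumption 3.1, the counts on any neighbourhood of $0$ determine $A$, the selection pairs, and the law of $E$ up to translation. In particular, they determine which noise terms are dependent.*

*(b) Among models with continuous piecewise-affine mechanisms and a bounded polyhedral region $\Omega$, suppose that the true $\Omega$ has connected interior. Suppose also that the identity is the only affine bijection preserving both $K$ and $p$. Then the counts and the expression law of unperturbed viable cells determine each $f_i$ on $\Omega$, up to an additive constant.*

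## 4 Examples: The role of the hypotheses

Example 1 shows that some condition on the density is needed. The following examples address the other hypotheses.

**Regions without a corner.** If $K=K_0\times\mathbb R$, then $\sigma$ depends only on the law of the first $N-1$ noise coordinates. So $p$ is not determined.

**Small doses without convexity.** Take $K=[0,1]\cup[2,3]$ with a Gaussian $p$. Take $K'=[0,1]$ with $p'(x)=\frac12\bigl(p(x)+p(x+2)\bigr)$. The counts agree for $|t|<1$.

**General criteria need all genes at once.** Let $N\ge2$. Cut the cube $[-1,1]^N$ by the inequalities $s\cdot x\le N-\frac12$, for all $s\in\{\pm1\}^N$ with an even number of minus signs. Call the result $K$, and define $K'$ in the same way with an odd number. Every coordinate reflection swaps $K$ and $K'$ and preserves the standard Gaussian. Their counts under that density therefore agree whenever some $t_j=0$.

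**Soft selection can be invisible.** Let $E\sim\mathcal N(0,1)$, and let a cell in state $x$ survive each pass independently with probability
$$s(x)=\tfrac12(1-\kappa\cos2x),\qquad \kappa=\frac{2e^{-2}}{1+e^{-8}}.$$
Then
$$\mathbb E[s(E)s(E+t)]=\tfrac14\Bigl(1-\kappa e^{-2}-\bigl[\kappa e^{-2}-\tfrac12\kappa^2(1+e^{-8})\bigr]\cos2t\Bigr)=\tfrac12\,\mathbb E[s(E)].$$
Half of the cells survive every dose, exactly as when $s\equiv\frac12$.

## 5 Conclusion and Discussion

When the same sharp criteria act before and after a perturbation, the number of lost cells is enough for identification. For polyhedral regions with a corner and analytic noise, two models have the same counts exactly when their regions and noise laws differ by a common translation.

These results require additive noise and calibrated multi-gene doses, which the CI methods do not. They give no sample complexity bounds, and the analytic continuation behind Theorem 3.4 should be expected to be ill-conditioned. We also leave open whether Theorem 3.6 holds for arbitrary convex bodies when the covariance is completely unknown.

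# Appendix

## A Concepts

**Convex bodies.** A convex body is a compact convex set with nonempty interior. Its support function is $h_K(u)=\max_{x\in K}u\cdot x$, and $K^u$ denotes the face on which this maximum is attained. We use three standard facts [10, Theorems 1.7.2, 1.7.5, 7.1.1].

- **(C1)** $h_K(u+\epsilon d)=h_K(u)+\epsilon\max_{x\in K^u}d\cdot x+o(\epsilon)$ as $\epsilon\downarrow0$.
- **(C2)** Support functions and faces are additive under Minkowski addition.
- **(C3)** If $K_0,K_1$ have equal volume and $0<s<1$, then $\operatorname{vol}((1-s)K_0+sK_1)\ge\operatorname{vol}K_0$, with equality only if they are translates.

**Exponential polynomials.** These are finite sums $\sum_vR_v(\xi)e^{-\mathrm i\xi\cdot v}$ with polynomial coefficients. The points $v$ with $R_v\ne0$ are the *exponents*.

- **(E1)** An exponential polynomial that vanishes on a nonempty open set has no exponents. Indeed, it is analytic, and it is the Fourier transform of a sum of distributions supported at distinct points.
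- **(E2)** Suppose that a linear function takes distinct values on the exponents of $F$, and also on those of $F'$. Then $FF'$ has a unique lowest exponent, the sum of the lowest exponents of the factors. The same holds for the highest. Hence a product of nonzero factors is nonzero, and it has a single exponent only if both factors do.

## B Related work

### B.1 Causal discovery under selection bias

Dai et al. [2] treat selection before an intervention, and [3, 4] treat selection after it. Hou, Park and Li [4] identify a maximal ancestral graph from single-target interventions. These works and [1] need fewer structural assumptions than we do, but they measure the variables in perturbed samples and identify graphical summaries. Inference from a single output appears in epistasis analysis [11] and in circuit learning by value injection [12]. Neither concerns a population that is filtered twice.

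### B.2 The covariogram problem

The unweighted covariogram determines convex bodies up to translation and reflection in the plane [6] and, by a recent preprint, in $\mathbb R^3$ [7]. It also does so among sufficiently smooth, positively curved bodies in every dimension [13]. It fails for convex polytopes when $N\ge4$ [8], and for nonconvex polygons [14]. Weighted covariograms were introduced in [9] to prove isoperimetric-type inequalities. We know of no earlier determination theorem for them.

### B.3 Sources of the tools

Formula (2) is a polytope case of the first-variation formula in [9]. Reading hyperplanes from gradient jumps is familiar from the extraction of neural networks [18]. Lemma C.1 is a form of Brion's vertex formula [15], whose nonconvex version is studied in [16]. Factorization of exponential sums is the standard tool for homometric sets [17].

Examining a covariogram near the boundary of its support, and applying (C3) to it, are established techniques in the unweighted problem; see [8, 13]. Corollary 3.8(a) uses the permutation argument of LiNGAM [19]. Part (b) uses a rigidity idea close to that of [20].

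## C Proof

### C.1 Formula (2) and Theorem 3.3

**The slope.** Write the polytope $K$ irredundantly as $\{x:a_l\cdot x\le b_l\text{ for all }l\}$, with facets $\Gamma_l$. The cells lost at dose $\epsilon\theta$ form the union of the slabs
$$\{x\in K:\ a_l\cdot x>b_l-\epsilon(a_l\cdot\theta)^+\}.$$
Slab $l$ has mass $\epsilon(a_l\cdot\theta)^+|a_l|^{-1}\int_{\Gamma_l}p+o(\epsilon)$, and any two slabs overlap in volume $O(\epsilon^2)$. The normals $a_l$ are the vectors $\pm r_i$ and $\alpha r_i+\beta r_j$. Adding the losses for $\theta$ and $-\theta$ gives (2).

**Reading creases.** Restrict $H$ to the coordinates in a set $T$, and group the nonzero restricted vectors $z_T$ by the line $\ell$ that they span. The restriction equals $\sum_\ell c_\ell|n_\ell\cdot\theta|$, where $n_\ell$ is a unit vector on $\ell$ and $c_\ell=\sum_{z_T\in\ell}|z_T|$. Its gradient jumps by $2c_\ell n_\ell$ across a generic point of $n_\ell^\perp$. So it determines the lines $\ell$ and the numbers $c_\ell$.

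**Step 1.** There is a crease along $\theta_i=0$ in the $(i,j)$-plane exactly when some $z\in\mathcal Z$ has $z_i\ne0=z_j$. If $j\notin\mathrm{An}(i)$, the multiple of $r_i$ is such a vector. If $j\in\mathrm{An}(i)$, there is none, because by Assumption 3.2 all supports are closed under taking ancestors.

**Step 2.** In the causal order, the last nonzero coordinate of $r_i$ is $r_{ii}=1$. The vector of a pair $\{j,i\}$ with $j<i$ also has its last nonzero coordinate at $i$. By induction, all vectors ending after $i$ have been subtracted. Hence
$$P_i=\{r_i\}\cup\{r_i+c_jr_j:j\in J_i\},\qquad c_j\ne0,$$
where $J_i$ is the set of selection partners of $i$ that precede it.

Take $T=\{i,j,m\}$. Points $y\in P_i$ have $y_i=1$, so their restrictions to $T$ are parallel only when they are equal. For $\ell=\mathbb Ry_T$, the number $c_\ell/|y_T|$ is the total weight of the points with restriction $y_T$. This gives the $(j,m)$-marginal of $P_i$.

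A value of coordinate $j$ is taken by exactly one point if and only if, for every $m$, it occurs with exactly one value of coordinate $m$. In that case the marginals give the point and its weight.

Such a value exists in every nonempty subset of $P_i$. This is trivial for a singleton. Otherwise, take the largest $j$ for which $r_i+c_jr_j$ is present. Its $j$-th coordinate is $r_{ij}+c_j$, while every other point present has $j$-th coordinate $r_{ij}$. So Step 2 recovers all of $P_i$.

**Steps 3 and 4.** Up to sign, the nonzero differences within $P_i$ are $c_jr_j$ and $c_jr_j-c_{j'}r_{j'}$. Their last nonzero coordinates are $j$ and $\max(j,j')$, which together range exactly over $J_i$. Finally, $r_i+c_jr_j$ has support $\mathrm{An}(i)$ exactly when $j\in\mathrm{An}(i)$. ∎

### C.2 Two lemmas on polyhedral regions

Fix a finite arrangement of hyperplanes that contains the facets of all polyhedra making up $K$ and $K'$. A *flat* is a nonempty intersection of some of these hyperplanes, with $\mathbb R^N$ included. For each flat of positive dimension, choose a nonzero vector parallel to it. Let $\Pi(\partial)$ be the product of the derivatives along these vectors.

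Near any point $v$, the region $K$ agrees with $v+C_v$ for a possibly empty cone $C_v$.

**Lemma C.1 (Vertex formula).** *As distributions,*
$$\Pi(\partial)\mathbf 1_K=\sum_{v\in V}Q_v(\partial)\delta_v ,$$
*where $V$ is finite. Each $Q_v$ is a nonzero homogeneous polynomial of degree $\deg\Pi-N$ that depends only on $C_v$. Every corner belongs to $V$. If $K$ is convex, then $V$ is its vertex set.*

*Proof.* Near any point, $\mathbf 1_K$ is invariant under translation along the smallest flat through that point. So $\Pi(\partial)\mathbf 1_K$ is supported on the finitely many zero-dimensional flats.

The distribution $\Pi(\partial)\mathbf 1_{C_v}$ is homogeneous of degree $-\deg\Pi$ and vanishes on a punctured neighbourhood of $0$. It is therefore supported at $0$, and equals $Q_v(\partial)\delta_0$ with $Q_v$ either zero or homogeneous of the stated degree. Let $V=\{v:Q_v\ne0\}$.

At a corner, $C_v$ has positive measure and $C_v\setminus\{0\}$ lies in an open half-space. Taking Laplace transforms gives
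$$Q_v(\eta)=\Pi(\eta)\int_{C_v}e^{-\eta\cdot x}\,dx$$
on a nonempty open set of real $\eta$. Hence $Q_v\ne0$.

If $K$ is convex, its vertices are corners. At any other point, $\mathbf 1_{C_v}$ is invariant along some direction $d\ne0$. Then $(d\cdot\eta)Q_v(\eta)=0$ identically, so $Q_v=0$. ∎

Let $\varphi(\xi)=\int e^{\mathrm i\xi\cdot x}p(x)\,dx$, and put
$$m_v(\xi)=\frac{Q_v(\mathrm i\xi)\,e^{-\mathrm i\xi\cdot v}}{p(K)}.$$
Primes denote the same objects for $(K',p')$. Both $\varphi$ and $\varphi'$ are continuous and equal $1$ at $0$, so they can be cancelled near $0$.

Call a dose $t$ *regular* if no point $v-t$ with $v\in V\cup V'$ lies on a hyperplane of the arrangement. Almost every dose is regular.

**Lemma C.2 (From local to global).** *Let $p,p'$ be real-analytic. If $\sigma=\sigma'$ near a regular dose $t$, then on all of $\mathbb R^N$,*
$$\varphi\sum_{v\in V}\mathbf 1_K(v-t)\,m_v=\varphi'\sum_{w\in V'}\mathbf 1_{K'}(w-t)\,m'_w. \tag{3}$$

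*Proof.* By (1), $\sigma=\mathbf 1_K*g$ with $g(y)=\mathbf 1_K(-y)p(-y)/p(K)$. Since $g$ is integrable, Fubini's theorem and Lemma C.1 give
$$\Pi(\partial)\sigma=\sum_{v\in V}Q_v(\partial)\,g(\cdot-v).$$
For $s$ near $t$ we have $\mathbf 1_K(v-s)=\mathbf 1_K(v-t)$, and so
$$\Pi(\partial)\sigma(s)=\frac1{p(K)}\sum_{v\in V}\mathbf 1_K(v-t)\,Q_v(\partial_s)\bigl[p(v-s)\bigr].$$
With $t$ fixed, the right side is real-analytic in $s$ on all of $\mathbb R^N$. It agrees with its primed counterpart near $t$, and hence everywhere. Both are finite sums of derivatives of integrable functions, so they are tempered distributions. Their Fourier transforms are the two sides of (3). ∎

### C.3 Theorem 3.4(a)

Since $K$ has a corner, $V\ne\emptyset$. Identity (3) holds for every regular $t$.

**Isolating one vertex.** We claim that the vectors $(\mathbf 1_K(v-t))_{v\in V}$, for regular $t$, span $\mathbb R^V$. Otherwise $\sum_vc_v\mathbf 1_K(x+v)=0$ almost everywhere for some $c\ne0$. Applying $\Pi(\partial)$ and the Fourier transform gives
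$$\Bigl(\sum_{v\in V}c_ve^{\mathrm i\xi\cdot v}\Bigr)\Bigl(\sum_{v\in V}m_v\Bigr)=0,$$
which contradicts (E1) and (E2).

Fix $v\in V$. By the claim, a linear combination of instances of (3) gives $\varphi m_v=\varphi'F'$, with $F'$ in the linear span of the $m'_w$. The left side is not identically zero, so $V'\ne\emptyset$.

The same argument therefore applies to $K'$. For any $w_0\in V'$, it gives $\varphi'm'_{w_0}=\varphi F$ for some exponential polynomial $F$. Multiply the two identities and cancel $\varphi\varphi'$ near $0$. By (E1),
$$FF'=m_vm'_{w_0}.$$
The right side has a single exponent. By (E2), so does $F'$, and thus $F'$ is a constant multiple of one $m'_w$.

**Recovering the noise.** For this $w$ and some constant $c\ne0$, we now have
$$\varphi(\xi)\,Q_v(\mathrm i\xi)\,e^{-\mathrm i\xi\cdot v}=c\,\varphi'(\xi)\,Q'_w(\mathrm i\xi)\,e^{-\mathrm i\xi\cdot w}\qquad(\xi\in\mathbb R^N).$$
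Replace $\xi$ by $\epsilon\xi$, divide by $\epsilon^{\deg\Pi-N}$, and let $\epsilon\to0$. This gives $Q_v=cQ'_w$. A nonzero polynomial is nonzero on a dense set, so continuity yields
$$\varphi'(\xi)=e^{\mathrm i\xi\cdot a}\varphi(\xi),\qquad a=w-v.$$
Hence $p'=p(\cdot-a)$.

**Recovering the region.** Substitute this into (3), cancel $\varphi$ near $0$, and compare the coefficients of $e^{-\mathrm i\xi\cdot v}$. For every regular $t$,
$$\mathbf 1_K(v-t)\,\frac{Q_v}{p(K)}=\mathbf 1_{K'}(v+a-t)\,\frac{Q'_w}{p'(K')}.$$
Both polynomials are nonzero, so the two indicators agree. Thus $K'$ and $K+a$ agree almost everywhere. Each is the closure of its interior, so they are equal. ∎

### C.4 Theorem 3.4(b)

Now $V$ and $V'$ are the vertex sets, and $C_v$ is the tangent cone at $v$. Distinct vertices $v,w$ never have nested tangent cones. Indeed, if $C_w\subseteq C_v$, then $C_v$ contains both $v-w$ and $w-v$, which is impossible at a vertex.

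Call a direction $\theta$ *generic* if it is parallel to no hyperplane of the arrangement. For small $\epsilon>0$, the dose $-\epsilon\theta$ is then regular, and $v+\epsilon\theta\in K$ exactly when $\theta\in C_v$. Lemma C.2 gives
$$\varphi F_\theta=\varphi'F'_\theta,\qquad F_\theta=\sum_{v\in V:\ \theta\in C_v}m_v. \tag{4}$$
So $F_\theta=0$ exactly when $F'_\theta=0$, and in particular $V'\ne\emptyset$. Cancelling $\varphi\varphi'$ near $0$ and using (E1), we also obtain
$$F_\theta F'_\zeta=F_\zeta F'_\theta\qquad\text{for all generic }\theta,\zeta. \tag{5}$$

**The two lowest vertices.** Order points by a linear function $u$ that is injective on $V$ and on $V'$. When $F_\theta\ne0$, let $v(\theta)$ and $v'(\theta)$ be the lowest exponents of $F_\theta$ and $F'_\theta$. By (5) and (E2),
$$v'(\theta)=v(\theta)+a_u,$$
where $a_u$ does not depend on $\theta$.

Let $v_1$ be the lowest vertex of $K$, and let $v_2$ be the second lowest, if there is one. We have $v(\theta)=v_1$ exactly for the generic $\theta\in C_{v_1}$. We have $v(\theta)=v_2$ for the generic $\theta\in C_{v_2}\setminus C_{v_1}$. Such directions exist, because the cones are closed, convex, full-dimensional and not nested.

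So $v_1$ and $v_2$ are the two lowest values of $v(\cdot)$. The same holds for the two lowest vertices $w_1,w_2$ of $K'$ and the map $v'(\cdot)$. Translation preserves the order, and therefore
$$w_1=v_1+a_u,\qquad C'_{w_1}=C_{v_1},\qquad w_2=v_2+a_u. \tag{6}$$

**Matching all vertices.** Every vertex of either polyhedron is lowest for some admissible $u$. By (6), there is a bijection $\pi:V\to V'$ characterized by $C'_{\pi(v)}=C_v$.

Let $[v,w]$ be a bounded edge of $K$, and choose a linear function $u_0$ whose minimum over $K$ is attained exactly on this edge. A vertex minimizes $u_0$ exactly when $u_0\ge0$ on its tangent cone. So the minimizing vertices of $K'$ are exactly $\pi(v)$ and $\pi(w)$.

Perturb $u_0$ slightly to an admissible $u$. The two lowest vertices are then $v,w$ in $K$ and $\pi(v),\pi(w)$ in $K'$. By (6),
$$\pi(v)-v=\pi(w)-w.$$
The vertices and bounded edges of a polyhedron form a connected graph, so $\pi(v)-v$ is a constant $a$. A polyhedron with a vertex equals $\bigcap_v(v+C_v)$. Hence $K'=K+a$.

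**Recovering the noise.** It follows that $F'_\theta=c\,e^{-\mathrm i\xi\cdot a}F_\theta$, with $c=p(K)/p'(K')$. Choose $\theta$ with $F_\theta\ne0$. This function is nonzero on a dense set, so (4) gives $\varphi=c\,e^{-\mathrm i\xi\cdot a}\varphi'$. Setting $\xi=0$ gives $c=1$, and so $p'=p(\cdot-a)$. ∎

### C.5 Theorem 3.6

Apply one linear change of coordinates to both pairs, and translate each pair separately. We may then assume
$$p\propto e^{-\lambda|x|^2/2},\qquad p'\propto e^{-\lambda'|x|^2/2},\qquad 0<\lambda\le\lambda'.$$
By (1), $\sigma$ is positive exactly on the interior of $K-K$, and $\int\sigma=\operatorname{vol}K$. Therefore
$$D:=K-K=K'-K',\qquad \operatorname{vol}K=\operatorname{vol}K'.$$

**Opposite doses.** For $t\in D$, let $M_t=(K-t/2)\cap(K+t/2)$. This is the set of midpoints of the chords of $K$ with vector $t$. We have
$$p(K)\,\sigma(\pm t)=\int_{M_t}p(y\mp t/2)\,dy,\qquad \frac{p(y-t/2)}{p(y+t/2)}=e^{\lambda t\cdot y}.$$
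If $t$ is interior to $D$, the mean value theorem gives $y\in M_t$ with $\log\bigl(\sigma(t)/\sigma(-t)\bigr)=\lambda\,t\cdot y$. The same holds for $K'$. Passing to limits by compactness, we find that for every $t\in D$, including boundary points,
$$\lambda\,t\cdot y=\lambda'\,t\cdot y'\qquad\text{for some }y\in M_t,\ y'\in M'_t. \tag{7}$$

**A maximum principle.** Let $\psi_K(u)=\frac12\bigl(h_K(u)-h_K(-u)\bigr)$, so that $h_K=\frac12h_D+\psi_K$. Put $\delta=\lambda\psi_K-\lambda'\psi_{K'}$. We show that $\delta=0$.

Let $c$ be the maximum of $\delta/h_D$ on the unit sphere, attained at $u$. By homogeneity, $c\,h_D-\delta\ge0$ everywhere, with equality at $u$. Let $t$ be the point of least Euclidean norm in the face
$$D^u=K^u-K^{-u}.$$
It is nonzero, because $u\cdot t=h_D(u)>0$. Take $y,y'$ from (7) for this $t$.

The points $x_\pm=y\pm t/2$ lie in $K$ and satisfy $u\cdot(x_+-x_-)=h_D(u)$. This forces $x_+\in K^u$ and $x_-\in K^{-u}$. Since $t$ has least norm, $t\cdot s\ge|t|^2$ for all $s\in D^u$. Varying one endpoint at a time shows that $x_+$ minimizes $t\cdot x$ over $K^u$, and that $x_-$ maximizes it over $K^{-u}$. By (C1),
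$$\begin{aligned}
h_K(u-\epsilon t)&=h_K(u)-\epsilon\,t\cdot x_++o(\epsilon),\\
h_K(-u+\epsilon t)&=h_K(-u)+\epsilon\,t\cdot x_-+o(\epsilon).
\end{aligned}$$
Their sum and half their difference give
$$\begin{aligned}
h_D(u-\epsilon t)&=h_D(u)-\epsilon|t|^2+o(\epsilon),\\
\psi_K(u-\epsilon t)&=\psi_K(u)-\epsilon\,t\cdot y+o(\epsilon).
\end{aligned}$$
The vector $t$ depends only on $D$ and $u$, so the last expansion also holds for $K'$, with $y'$ in place of $y$. By (7), $\delta(u-\epsilon t)=\delta(u)+o(\epsilon)$. Consequently
$$0\le(c\,h_D-\delta)(u-\epsilon t)=-c\,\epsilon|t|^2+o(\epsilon).$$
So $c\le0$, that is, $\delta\le0$. Since $\delta$ is odd, $\delta=0$.

**Recovering the scale.** With $\kappa=\lambda/\lambda'\in(0,1]$, we have shown that $h_{K'}=\frac12h_D+\kappa\psi_K$. Equivalently,
$$K'=\tfrac{1+\kappa}2K+\tfrac{1-\kappa}2(-K).$$
If $\kappa=1$, then $K'=K$ and $p'=p$, as required.

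Suppose that $\kappa<1$. Since the volumes agree, (C3) makes $-K$ a translate of $K$. Hence $K'=K+a$ for some $a$, and $\sigma_{K,p}=\sigma_{K,\,p'(\cdot+a)}$. Both sides are convolutions with $\mathbf 1_K$, as in Lemma C.2. The Fourier transform of $\mathbf 1_K$ is analytic and nonzero on a dense set, so it can be cancelled. Thus $p$ and $p'(\cdot+a)$ are proportional on $K$. This forces $\lambda=\lambda'$, a contradiction. ∎

### C.6 Corollary 3.8

**(a)** By Theorem 3.4(b), the counts determine $(K,p)$ up to translation, and hence the facet normals of $K$. The only parallel facets of $\Omega$ are the two bounds on a single gene. Since $K=(I-A)\Omega$, the pairs of parallel facets of $K$ give exactly the lines $\mathbb Rr_1,\dots,\mathbb Rr_N$, without labels.

In a causal order, $(I-A)^{-1}$ is triangular with unit diagonal. There is therefore only one way to assign these lines bijectively to the genes so that the line of gene $i$ has a nonzero $i$-th coordinate. Scaling that coordinate to $1$ gives $r_i$, and thus $A$. Expanding each remaining normal in the basis $r_1,\dots,r_N$ gives its selection pair.

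**(b)** Take two models with the same counts and the same unperturbed expression law. By Theorem 3.4(a), after moving constants between $f'$ and $E'$, they have the same $K$ and $p$.

Let $\Phi,\Phi'$ be their maps from noise to expression. These are piecewise-affine homeomorphisms with Jacobian determinant $1$. The map $\Psi=(\Phi')^{-1}\circ\Phi$ preserves the measure $p\,\mathbf 1_K$. Hence $\Psi(K)=K$, and $p\circ\Psi=p$ on $K$.

Choose a finite hyperplane arrangement on whose cells $\Psi$ is affine. If a cell meets the interior of $K$, then by analyticity its affine map $T$ satisfies $p\circ T=p$ on all of $\mathbb R^N$.

Suppose that two such cells, with maps $T$ and $T'$, share a wall $\{\ell=0\}$. Then $T^{-1}T'$ fixes that hyperplane pointwise and has determinant $1$. It is therefore a shear $x\mapsto x+\ell(x)d$, with $d$ parallel to the wall. If $d\ne0$, almost every orbit $x+n\ell(x)d$ tends to infinity, which is impossible for a map that preserves a probability density. So $T=T'$.

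The interior of $K$ is connected, and it stays connected when finitely many flats of codimension at least two are removed. Hence $\Psi$ equals a single affine map on $K$. This map preserves $K$ and $p$, so it is the identity. Thus $\Phi=\Phi'$ on $K$, which means $f=f'$ on $\Omega$. ∎
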